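# Near-Optimal Clustering of Any Network From a Constant Number of Black Box Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A network whose edges are present independently can be clustered by sampling its edges and taking the connected components. DuBois, Golbeck and Srinivasan defined the cost of a clustering as its expected symmetric-difference distance to such a sample, and showed that a single sample is within an expected factor of 3 of optimal. We show that the clustering which best fits $m$ samples is within an expected factor of $1+\epsilon$, where $m$ depends only on $\epsilon$ (doubly exponentially, in our proof). This holds for every graph and all edge probabilities. It fails for general distributions on clusterings of $n$ points, where beating the factor $5/4$ can require about $\log_2 n$ samples. The difference comes from a new entropy inequality for percolation, which limits what some components can reveal about the contents of another. Our guarantee concerns samples and not running time: for some constant $\epsilon_0>0$, a $(1+\epsilon_0)$-approximation is NP-hard even when the network is given.

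## 1 Introduction

When the links of a network are uncertain, so are its communities. A trust rating between two people, for example, can be read as the probability that a link is present. A good clustering should then describe how the network typically breaks into connected pieces.

DuBois, Golbeck and Srinivasan [12] turned this into an optimization problem: find the clustering with the least expected distance to the components of a random instance of the graph. They proved that returning one random instance is a 3-approximation in expectation. Further samples raise their confidence but leave the factor at 3. Their analysis treats the sampler as a black box and uses nothing about graphs. This leaves two questions. How close to the best clustering can a few samples take us? Does it matter that the samples come from a network?

The natural way to use several samples is to return the clustering that fits them best. The danger is overfitting, since there are $n^{\Theta(n)}$ clusterings and we want a number of samples that does not grow with $n$. The parts of a sample need not be independent either. One edge can merge two halves of the network, and components of many different sizes can be present at once.

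In this paper we answer both questions for the symmetric-difference distance, the main one in [12].

- On every network with independent edges, a number of samples depending only on $\epsilon$ gives a $(1+\epsilon)$-approximation in expectation (Theorem 1). There is no assumption on degrees, edge probabilities, or the number and sizes of the clusters.
- For a general black box, no algorithm achieves $5/4-\epsilon$ with fewer than $\log_2 n-O(\log(1/\epsilon))$ samples (Theorem 5).

In the hard black box, a few clusters of a sample give away the rest. We prove that a network cannot behave this way (Theorem 2). Other components may reveal a great deal about the exact boundary of the component of a vertex, but on average they reveal little about which sets it reaches.

Section 3.1 states the problem and the main theorem. Section 3.2 proves the entropy inequality. Sections 3.3 and 3.4 derive an additive and then a multiplicative guarantee, and Section 3.5 treats general black boxes. Section 4 returns to trust networks and shows that the remaining obstacle is computational.

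## 2 Related Work

We first review clustering of uncertain networks, then consensus clustering, and then the sources of our techniques.

DuBois et al. [11] cluster a trust network by estimating the connection probability of every pair of nodes. Ceccarello et al. [9] give $k$-center and $k$-median algorithms for these probabilities. Kollios et al. [18] minimize an expected edit distance to a union of cliques. The objective of [12], which we study, compares whole clusters instead.

Summarizing several clusterings by one is known as consensus clustering. When the distance counts disagreeing pairs [1], the cost is linear in the pairwise probabilities, and these can be estimated one at a time. Distances that match clusters to clusters have no such linearity. Berman et al. [7] study the complexity of consensus under a distance of this kind, and Jain [17] studies the convergence of mean partitions on a fixed ground set. We know of no earlier guarantee for the objective of [12] that approaches 1 with a number of samples independent of $n$.

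Our main probabilistic input is a conditional correlation inequality of van den Berg, Häggström and Kahn [6]. Relative entropy along a percolation exploration has been used by Dewan and Muirhead [10] and Hutchcroft [16] to compare different edge probabilities. The random "ghost" vertices we use are a standard device [2]. Gladkov and Zimin [14] give other examples of random partitions that independent edges cannot imitate.

Section 3.3 borrows the ideas of sample compression [19] and low-rank approximation [13]. It also borrows from smoothed online learning [15] the idea that dependent data with controlled conditional densities behave like independent data. Our lower bound rests on the fact that a Cayley graph of $\mathbb F_2^d$ needs $d$ generators to be connected [4]. Briët, Dvir and Gopi [8] relate such failures of uniform convergence to locally decodable codes.

## 3 The Algorithm

The algorithm sees only sampled clusterings, never edges or probabilities. Independence of the edges enters only in its analysis.

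### 3.1 Definitions and Formal Analysis

The problem is as follows.

- A *network* is a finite graph $G=(V,E)$ on $n$ vertices in which each edge $e$ is open independently with probability $p_e\in[0,1]$. A *sample* $Y$ is the partition of $V$ into open components.
- For clusterings (partitions) $X$ and $Y$, the distance of [12] is
$$D_X(Y)=\sum_{s\in Y}\ \min_{c\in X\cup\{\emptyset\}}|s\triangle c|.$$
- We want to minimize $\mathrm{cost}(X)=\mathbb E\,D_X(Y)$. The minimum is $\mathrm{OPT}$.

Given independent samples $Y_1,\dots,Y_m$ and a function $f$ of a clustering, write $\bar f=\mathbb E f(Y)$ and $\hat f=\frac1m\sum_i f(Y_i)$. In particular, $\widehat{\mathrm{cost}}(X)=\frac1m\sum_iD_X(Y_i)$. The algorithm is:

*Draw $m$ samples, and return a clustering that minimizes $\widehat{\mathrm{cost}}$.*

The analysis also allows approximate minimization.

**Theorem 1.** *For every $\epsilon\in(0,1/2)$ there is $m(\epsilon)\le\exp\exp(\epsilon^{-O(1)})$ with the following property. Take any network, any $m\ge m(\epsilon)$ and any $\alpha\ge1$. If a clustering $\hat X$ is chosen so that $\widehat{\mathrm{cost}}(\hat X)\le\alpha\min_X\widehat{\mathrm{cost}}(X)$, then*
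$$\mathbb E\,\mathrm{cost}(\hat X)\le(1+\epsilon)\,\alpha\,\mathrm{OPT}.$$

It is convenient to work with benefits. Let $z_+=\max(z,0)$, and put
$$h(s,c)=2|s\cap c|-|c|,\qquad g_X(s)=\max_{c\in X}h(s,c)_+ .$$
Then $D_X(Y)=n-\sum_{s\in Y}g_X(s)$. We always have $h(s,c)\le|s\cap c|$, and $h(s,c)>0$ exactly when $s$ contains a strict majority of $c$.

Let $M(X,Y)$ be the least number of vertices not in a matched pair of clusters, over all matchings between $X$ and $Y$. This is a metric [5], and
$$M(X,Y)\le D_X(Y)\le2M(X,Y).\tag{1}$$
The first inequality holds because the best pairs with $h>0$ form a matching. The second holds because each misplaced vertex is charged at most twice.

### 3.2 What the Other Clusters Reveal

Fix a vertex $x$ and a vertex set $T$ with $\Pr[x\nleftrightarrow T]>0$, where $x\nleftrightarrow T$ means that no open path joins them. Let $C$ be the component of $x$, and let $W$ be the union of the components that meet $T$. Given $W$, the edges of $G-W$ are still independent with their original probabilities.

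Let $(F_y)$ be finitely many families of vertex sets, each closed under taking supersets. If $x\notin W$, let $\phi_y(W)$ be the probability that the component of $x$ in a sample of $G-W$ belongs to $F_y$. If $x\in W$, let $\phi_y(W)=0$. Put
$$\phi_y^*=\Pr[C\in F_y\mid x\nleftrightarrow T],\qquad \kappa=\mathbf 1\{x\nleftrightarrow T\}\cdot|\{y:C\in F_y\}|.$$

**Theorem 2.** *In every network, with the convention $0\ln0=0$,*
$$\sum_y\mathbb E\Big[\phi_y(W)\ln\frac{\phi_y(W)}{\phi_y^*}\Big]\le12\big(\mathbb E[\kappa\ln\kappa]-\mathbb E\kappa\,\ln\mathbb E\kappa\big).$$

The left side measures how much $W$ says about *which* of the events $C\in F_y$ occur. The right side depends only on *how many* occur, and not on the number of indices $y$.

We use the following theorem of [6]: *conditioned on $x\nleftrightarrow T$, any two increasing functions of the set of open edges in the component of $x$ have nonnegative covariance.*

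**Proof.** By continuity assume $0<p_e<1$. Replacing edges by parallel edges, assume $p_e\le1/2$. We may also assume $Z=\mathbb E\kappa>0$.

Let $\omega$ be the set of open edges, $P$ its law, and $Q=P(\cdot\mid x\nleftrightarrow T)$. Let $\tilde Q$ give the pair $(y,\omega)$ probability $P(\omega)\mathbf 1\{x\nleftrightarrow T,\ C\in F_y\}/Z$, and write $\tilde{\mathbb E}$ for its expectation. The left side of the theorem equals $Z\,\tilde{\mathbb E}\ln(\phi_y(W)/\phi_y^*)$.

Explore $C$ by a fixed rule. Each step queries a new edge with an endpoint already known to lie in $C$, and we stop when no such edge remains. For a history $H$ of answers, let
$$q(H)=P(x\nleftrightarrow T\mid H),\qquad \mu_y(H)=\mathbb E[\phi_y(W)\mid H]\,/\,q(H).$$
Initially $\mu_y=\phi_y^*$. The final history determines $C$, and under $\tilde Q$ it has $q=1$. Jensen's inequality, conditionally on $y$ and this history, gives
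$$\tilde{\mathbb E}\ln\frac{\phi_y(W)}{\phi_y^*}\le\tilde{\mathbb E}\ln\frac{\mu_y(H_{\rm final})}{\mu_y(\emptyset)}.\tag{2}$$

Fix $(y,H)$ of positive $\tilde Q$-probability, and let the next edge $e$ have probability $p$. Write $q,\mu$ for the current values, and use superscripts $1,0$ for their values after $e$ is found open or closed. Let
$$a=Q(e\text{ open}\mid H)=pq^1/q,\qquad a_y=\tilde Q(e\text{ open}\mid y,H).$$
If $a=0$ then $a_y=0$, and the query does not change $\mu$. Otherwise we have three facts.

1. $\mu=a\mu^1+(1-a)\mu^0$.
2. $\mu^1q^1\le\mu^0q^0$, because $\phi_y(W)$ is a decreasing function of $\omega$.
3. $a_y\ge a$. This is the theorem of [6] for the product measure $P(\cdot\mid H)$, under which $e$ is open exactly when it is an open edge of the component of $x$.

Fact 3 gives $\mu^1>0$, and then Fact 2 gives $\mu^0>0$. By Fact 1 and concavity, $a\ln(\mu^1/\mu)+(1-a)\ln(\mu^0/\mu)\le0$. So the expected change in $\ln\mu$ under $\tilde Q$ is at most
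$$(a_y-a)\ln\frac{\mu^1}{\mu^0}\le(a_y-a)\ln\frac{q^0}{q^1}=\lambda(H)-\Big[a_y\ln\frac{q^1}{q}+(1-a_y)\ln\frac{q^0}{q}\Big],$$
where
$$\lambda(H)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}.$$
The bracket is the expected change in $\ln q$. The last expression is $0$ when $a=0$, so it bounds that case too.

Let $\Gamma$ be the sum of $\lambda$ along the exploration, and let $\psi=-\ln P(x\nleftrightarrow T)$. Since $\ln q$ goes from $-\psi$ to $0$, the right side of (2) is at most $\tilde{\mathbb E}\,\Gamma-\psi$. The index $y$ has now disappeared.

To bound $\Gamma$, put $\theta=1-\sqrt{ap}-\sqrt{(1-a)(1-p)}$. We have $a/p\le1$ and $(1-a)/(1-p)\le2$. Bounding relative entropy by the $\chi^2$ divergence,
$$\lambda\le\frac{(a-p)^2}{p}+\frac{(a-p)^2}{1-p}\le(1+\sqrt2)^2\cdot2\theta\le12\,\theta.$$
Under $Q$, one query multiplies $q^{-1/2}$ by a factor whose mean is $1-\theta\le e^{-\lambda/12}$. Hence $\mathbb E_Q\,e^{\Gamma/12}\le e^{\psi/2}$.

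Let $\nu=\kappa P/Z$ be the law of $\omega$ under $\tilde Q$. The variational formula for relative entropy gives $\tilde{\mathbb E}\,\Gamma\le12\,\mathrm{KL}(\nu\|Q)+6\psi$. Since $\mathrm{KL}(\nu\|P)=\mathrm{KL}(\nu\|Q)+\psi$, we get $\tilde{\mathbb E}\,\Gamma-\psi\le12\,\mathrm{KL}(\nu\|P)$. Finally, $Z\,\mathrm{KL}(\nu\|P)=\mathbb E[\kappa\ln\kappa]-Z\ln Z$. ∎

We will use the theorem in the following form.

**Corollary 3.** *Suppose each $y$ has at most $J'$ nonnegative functions $\pi_z(W)$ attached to it, with sum at most $\phi_y(W)$. For $m\ge2$ independent copies $W^1,\dots,W^m$,*
$$\sum_z\mathbb E\Big|\frac1m\sum_i\pi_z(W^i)-\mathbb E\pi_z(W)\Big|\le\frac{J'\sqrt{\mathbb E\kappa^2}}{m^{1/4}}+\frac{104\,(\mathbb E\kappa^2+1)}{\ln m}.$$

**Proof.** Let $q=\Pr[x\nleftrightarrow T]$ and $L=m^{1/4}$. Split each $\pi_z$ according to whether $\phi_y(W)\le L\phi_y^*$.

The low part is at most $L\phi_y^*\mathbf 1\{x\notin W\}$, so its average has standard deviation at most $L\phi_y^*\sqrt{q/m}$. Since $\sum_y\phi_y^*=\mathbb E\kappa/q$ and $\mathbb E\kappa\le\sqrt{q\,\mathbb E\kappa^2}$, summing over $z$ gives the first term.

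For the high part, note that $\phi_y\ln(\phi_y/\phi_y^*)\ge-\phi_y^*\mathbf 1\{x\notin W\}$. Theorem 2 therefore gives
$$\ln L\cdot\sum_y\mathbb E\big[\phi_y\mathbf 1\{\phi_y>L\phi_y^*\}\big]\le12(\mathbb E\kappa^2+1)+\mathbb E\kappa\le13(\mathbb E\kappa^2+1).$$
The high parts contribute at most twice their total mean, which gives the second term. ∎

### 3.3 Multiple Samples

We now show that a constant number of samples cannot be overfitted by much. Section 3.4 needs this in a slightly general form.

Fix $U\subseteq V$ and a function $\beta$ from vertex sets to $[0,\infty]$. Write $\|s\|=|s\cap U|$. A *packing* $\Pi$ is a set of pairs $(c,b)$, where the sets $c$ are disjoint nonempty subsets of $U$ and $b$ is an integer with $|c|\le b\le n$. Its value is
$$\Phi_\Pi(Y)=\sum_{s\in Y}\ \max_{(c,b)\in\Pi}\big(2|s\cap c|-b-\beta(s)\big)_+\ \in[0,|U|].$$
An empty maximum is $0$. With $U=V$, $\beta=0$ and $b=|c|$, this is the benefit of a clustering.

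**Proposition 4.** *For $\epsilon\in(0,1/2)$ and $m\ge\exp\exp(\epsilon^{-O(1)})$, every network and every $U,\beta$ satisfy*
$$\mathbb E\max_\Pi\big(\hat\Phi_\Pi-\bar\Phi_\Pi\big)\le\epsilon|U|.$$

**Proof.** Let $k=\lceil9/\epsilon\rceil$, $r=2k^2$ and $m'=m-k$. A parameter $\gamma\in(0,1/2)$ will be chosen at the end, and we take $m'\ge\gamma^{-2}$. The first two steps reduce to a bounded number of choices for each cluster of the first $k$ samples. The third step uses the network.

*Step 1: locating the clusters.* Call two sets *adjacent*, written $s\sim s'$, if
$$\|s\cap s'\|\ge\frac{\max(\|s\|,\|s'\|)}{2k}>0.$$
The norms of adjacent sets are within a factor $2k$. A set is adjacent to at most $2k$ clusters of any clustering.

The *labels* are the clusters of $Y_1,\dots,Y_k$ that meet $U$, counted with multiplicity. Every set is adjacent to at most $r$ labels. For a label $\ell$, let $B_\ell$ be the part of $U$ covered by the labels adjacent to $\ell$. Then
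$$\sum_\ell\|\ell\|=k|U|,\qquad\sum_\ell|B_\ell|\le r^2|U|.$$
An *assignment* $f$ gives each label a set $c_\ell\subseteq B_\ell$ and a number $b_\ell\in[0,2|B_\ell|]$. Its value is
$$\Psi_f(Y)=\sum_{s\in Y}\max_{\ell\sim s}\big(2|s\cap c_\ell|-b_\ell-\beta(s)\big)_+.$$

Let $\Pi$ be the first maximizer of $\hat\Phi_\Pi-\bar\Phi_\Pi$ in a fixed order. It is a symmetric function of the samples. Call a sampled cluster $s$ a *partner* of $c$ if its term in $\Phi_\Pi$ is positive, is at least $\|s\|/k$, and is attained at $(c,b)$. Break ties by a fixed rule.

Each $s$ is a partner of at most one $c$, and each $c$ has at most one partner per sample. Clusters that are not partners contribute at most $|U|/k$ per sample. Any two partners $s,s'$ of $c$ are adjacent, because
$$\|s\cap s'\|\ge|s\cap c|+|s'\cap c|-|c|\ge\frac{\|s\|+\|s'\|}{2k}.$$

Build an assignment $f$ as follows. If $(c,b)\in\Pi$ has a partner in the first $k$ samples, let $\ell$ be the first one. Set $b_\ell=b$, and let $c_\ell$ be the part of $c$ covered by its partners in those samples. This is allowed, since $c_\ell\subseteq B_\ell$ and $b<2\|\ell\|\le2|B_\ell|$. Give all other labels $(\emptyset,0)$. Then $\Psi_f\le\Phi_\Pi$ on every clustering.

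For $i>k$ we also have
$$\Phi_\Pi(Y_i)\le\Psi_f(Y_i)+|U|/k+2N_i.$$
Here $N_i$ counts the vertices $u$ that lie in the partner of their own set $c$ in $Y_i$, but not in any of the first $k$ samples. By exchangeability, each $u$ is counted with probability at most $1/(k+1)$. By symmetry, $\mathbb E\hat\Phi_\Pi=\mathbb E\Phi_\Pi(Y_i)$ for every $i$. Therefore
$$\mathbb E\max_\Pi(\hat\Phi_\Pi-\bar\Phi_\Pi)\le\frac{3|U|}{k}+\mathbb E\sup_f(\hat\Psi_f-\bar\Psi_f).\tag{3}$$
On the right, and for the rest of the proof, hats average over the last $m'$ samples. We condition on the first $k$.

*Step 2: finitely many options per label.* Fix $\ell$ and write $B=B_\ell$. For $u,u'\in B$, let $A_{uu'}$ be the probability that $u$ and $u'$ lie in a common cluster adjacent to $\ell$. For $v\in\mathbb R^B$,
$$v^{\mathsf T}Av=\mathbb E\sum_{s\in Y,\ s\sim\ell}\Big(\sum_{u\in s\cap B}v_u\Big)^2.$$
So $A$ is positive semidefinite with trace at most $|B|$. Its eigenvalues above $\gamma|B|$ span a space of dimension at most $1/\gamma$.

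Project the indicator vectors of all subsets of $B$ onto this space. The projections have length at most $\sqrt{|B|}$, so they are covered by $(3/\sqrt\gamma)^{1/\gamma}$ balls of radius $\sqrt{\gamma|B|}$. Choose one representative subset for each occupied ball. If $\tilde c$ represents $c$, then $v=\mathbf 1_c-\mathbf 1_{\tilde c}$ satisfies $v^{\mathsf T}Av\le5\gamma|B|^2$.

The empirical matrix $\hat A$ has $\mathbb E\sum_{u,u'}|\hat A_{uu'}-A_{uu'}|\le|B|^2/\sqrt{m'}$. Hence $\mathbb E\max_c v^{\mathsf T}\hat Av\le6\gamma|B|^2$. Each sample has at most $2k$ clusters adjacent to $\ell$. By Cauchy–Schwarz, replacing $c_\ell$ by its representative changes $\bar\Psi_f$ and $\hat\Psi_f$ by at most a quantity that does not depend on $f$ and has mean $O(\sqrt{k\gamma}\,|B|)$.

Next round $b_\ell$, and then each term $(2|s\cap c_\ell|-b_\ell-\beta(s))_+$, down to a multiple of $\gamma|B|$. This changes the value by $O(k\gamma|B|)$. Summing over labels, the total error in this step is $O(r^2k\sqrt\gamma\,|U|)$ in expectation.

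Each label now has at most $J=(3/\sqrt\gamma)^{1/\gamma}(2/\gamma+1)$ *options*. The *type* of a set $s$ consists of its set $y(s)$ of adjacent labels, together with its rounded term for every option of each of these labels. The type determines the contribution of $s$ under every assignment. At most $J'=(2/\gamma+1)^{rJ}$ types share a given $y$.

*Step 3: exploring one scale at a time.* For $\sigma=1,2,4,\dots$, say that $s$ has *scale* $\sigma$ if $\sigma\le\|s\|<2\sigma$ and $y(s)\ne\emptyset$. Its adjacent labels then lie in
$$\mathcal L_\sigma=\{\ell:\ \sigma/(2k)\le\|\ell\|\le4k\sigma\}.$$
Summing a geometric series for each label gives
$$\sum_\sigma\sigma|\mathcal L_\sigma|\le4k\sum_\ell\|\ell\|=2r|U|.\tag{4}$$

For each $\sigma$, make two random choices, independent of each other and of the remaining samples. Each vertex of $U$ becomes a *ghost* independently with probability $\gamma/\sigma$. For each $\ell\in\mathcal L_\sigma$, draw $R=\lceil2k\ln(1/\gamma)\rceil$ independent uniform *roots* from $\ell\cap U$.

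A cluster of scale $\sigma$ is *caught* if it contains a root and no ghost. It fails to be caught with probability at most $3\gamma$, and its term is at most $2\|s\|$. So we may count only caught clusters, at an expected cost of $6\gamma|U|$.

Fix $\sigma$, its ghosts, and its roots $x_1,\dots,x_N$, where $N=R|\mathcal L_\sigma|$. Let $T_t$ consist of the ghosts and $x_1,\dots,x_{t-1}$. Let $W_t$ be the union of the components meeting $T_t$. If $x_t\notin W_t$ and the component of $x_t$ has scale $\sigma$, let $z_t$ be its type. Otherwise let $z_t=\bot$.

The caught clusters of scale $\sigma$ contribute $\sum_tf(z_t)$, where $f(\bot)=0$ and $0\le f(z)\le4\sigma$. There are at most $J^{|\mathcal L_\sigma|}$ such functions $f$. Reveal the components of the ghosts and then those of the roots in order. Given the past, the law of $z_t$ depends only on $W_t$, and we write it as $\pi_{t,z}(W_t)$. With superscript $i$ indexing the samples, the deviation at scale $\sigma$ is
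$$\frac1{m'}\sum_{i,t}\Big(f(z_t^i)-\sum_zf(z)\pi_{t,z}(W_t^i)\Big)+\sum_{t,z}f(z)\Big(\frac1{m'}\sum_i\pi_{t,z}(W_t^i)-\mathbb E\pi_{t,z}(W_t)\Big).$$

The first sum has $m'N$ martingale increments, each in an interval of length $4\sigma$. By the Azuma–Hoeffding moment bound, the expected maximum of the first term over $f$ is at most
$$\sigma|\mathcal L_\sigma|\sqrt{8R\ln J/m'}.$$

For the second term, apply Corollary 3 to $x_t$ and $T_t$. (If $x_t\in W_t$ surely, then $z_t=\bot$ and there is nothing to bound.) For nonempty $y\subseteq\mathcal L_\sigma$ with $|y|\le r$, take
$$F_y=\{C:\ \|C\cap\ell\|\ge\sigma/(2k)\text{ for all }\ell\in y\}.$$
A cluster of scale $\sigma$ with $y(s)=y$ lies in $F_y$. So the probabilities $\pi_{t,z}$ of the types with label set $y$ sum to at most $\phi_y$, as required.

Each vertex of $U$ lies in $k$ labels, so at most $r\|C\|/\sigma$ labels satisfy $\|C\cap\ell\|\ge\sigma/(2k)$. Thus $\kappa\le(1+r\|C\|/\sigma)^r$, and $\kappa=0$ if $C$ contains a ghost. Averaging over the ghosts as well,
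$$\mathbb E\kappa^2\le A_0:=\sup_{z\ge0}\,(1+rz)^{2r}e^{-\gamma z}.$$
The expected maximum of the second term over $f$ is therefore at most
$$4R\,\sigma|\mathcal L_\sigma|\Big(\frac{J'\sqrt{A_0}}{m'^{1/4}}+\frac{104(A_0+1)}{\ln m'}\Big).$$

Now sum over $\sigma$ using (4). The first term of (3) is at most $\epsilon|U|/3$. Choose $\gamma=\epsilon^{O(1)}$ so that Step 2 and the uncaught clusters together cost at most $\epsilon|U|/3$. Then $J$ and $A_0$ are at most $\exp(\epsilon^{-O(1)})$, and $J'$ is at most $\exp\exp(\epsilon^{-O(1)})$. Taking $m'\ge\exp\exp(\epsilon^{-O(1)})$ makes the two remaining terms total at most $\epsilon|U|/3$. ∎

### 3.4 Expected $(1+\epsilon)$-Approximation

An additive error of $\epsilon n$ is too large when $\mathrm{OPT}\ll n$. We therefore apply Proposition 4 to a set $U$ of unsettled vertices whose size is proportional to OPT.

**Proof of Theorem 1.** Fix an optimal clustering $X^*$ and a small $\eta>0$. All constants in $O(\cdot)$ below are absolute. We will find a random variable $\mathrm{Err}$ with $\mathbb E\,\mathrm{Err}=O(\eta\,\mathrm{OPT})$ such that, for all $X$ simultaneously,
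$$\mathrm{cost}(X)-\mathrm{OPT}\le\widehat{\mathrm{cost}}(X)-\widehat{\mathrm{cost}}(X^*)+O(\eta)M(X,X^*)+\mathrm{Err}.\tag{5}$$
This suffices. By (1) and the triangle inequality,
$$M(\hat X,X^*)\le\widehat{\mathrm{cost}}(\hat X)+\widehat{\mathrm{cost}}(X^*)\le(\alpha+1)\,\widehat{\mathrm{cost}}(X^*).$$
Since $\mathbb E\,\widehat{\mathrm{cost}}(X^*)=\mathrm{OPT}$, taking expectations in (5) gives $\mathbb E\,\mathrm{cost}(\hat X)\le(1+O(\eta))\,\alpha\,\mathrm{OPT}$. We then take $\eta$ to be a small multiple of $\epsilon$.

*The unsettled vertices.* For $a\in X^*$, let $d_a(Y)=\min_{s\in Y\cup\{\emptyset\}}|a\triangle s|$. By (1), $\sum_a\bar d_a\le2\,\mathrm{OPT}$. Call $a$ *stable* if $\bar d_a\le\eta|a|$.

A set $s$ is a *copy* of a stable $a$ if $|s\triangle a|\le|a|/10$. A set is a copy of at most one $a$, and a clustering $Y$ contains at most one copy $s_a$ of $a$. If it contains none, call $a$ *absent* and put $s_a=\emptyset$. In that case $d_a>|a|/10$.

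A vertex is *displaced* in $Y$ if its cluster in $Y$ is not a copy of its cluster in $X^*$. Vertices of unstable clusters are always displaced. A stable $a$ has at most $10d_a$ displaced vertices. Let $U$ be the set of vertices displaced with probability greater than $\eta$. Then
$$|U|\le20\,\mathrm{OPT}/\eta.$$

For $u\notin U$, let $\xi_u$ indicate that $u$ is displaced, and put $n_u=1$. For stable $a$, let $\xi_a=d_a/|a|$ and $n_a=|a|$. All these variables $\xi_j$ lie in $[0,1]$ and satisfy
$$\bar\xi_j\le\eta,\qquad\sum_jn_j\bar\xi_j=O(\mathrm{OPT}).\tag{6}$$

*Comparing $X$ with $X^*$.* Let $\rho=M(X,X^*)$, and let $c_a\in X\cup\{\emptyset\}$ be the mate of $a$ in an optimal matching. The $\rho$ vertices in the sets $a\setminus c_a$ are *moved*. We have $\sum_a|a\triangle c_a|\le2\rho$.

A stable $a$ is *kept* if $|a\triangle c_a|\le|a|/10$, and *broken* otherwise. Clusters of $X$ other than the mates of kept clusters are *loose*. Define weights as follows.

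- For kept $a$, let $w_a=|a\triangle c_a|$. For broken $a$, let $w_a=|a|$.
- For $u\notin U$, let $w_u=1$ if $u$ is moved or lies in a broken cluster, and $w_u=0$ otherwise.

Every vertex outside $U$ in a loose cluster has weight 1. Also $w_j\le n_j$ and $\sum_jw_j\le41\rho$.

Let $\beta(s)=\infty$ if $s$ is a copy, and $\beta(s)=\max_{a\text{ stable}}h(s,a)_+$ otherwise. Neither $U$ nor $\beta$ depends on $X$. Let $\Pi(X)$ be the packing of pairs $(c\cap U,|c|)$ over loose clusters $c$ that meet $U$. For kept $a$, put $v_a=\mathbf 1_{c_a}-\mathbf 1_a$. We claim that for every $Y$,
$$\begin{aligned}D_{X^*}(Y)-D_X(Y)={}&\mathrm{const}(X)+2\sum_{u\in U}\sum_{a\text{ kept}}v_a(u)\mathbf 1\{u\in s_a\}\\&+\Phi_{\Pi(X)}(Y)-\Phi_{\Pi(X^*)}(Y)+O\Big(\sum_jw_j\xi_j(Y)\Big).\end{aligned}\tag{7}$$
The left side is $\sum_{s\in Y}(g_X(s)-g_{X^*}(s))$. We divide its terms into three groups.

*Copies of kept clusters.* If $s_a\neq\emptyset$, then $|s_a\triangle c_a|\le|a|/5$. So $c_a$ is the best match for $s_a$ in $X$, and $a$ is its best match in $X^*$. The term is
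$$\sum_uv_a(u)\big(2\cdot\mathbf 1\{u\in s_a\}-1\big).$$
Using this formula also for an absent $a$ introduces an error of at most $w_a\le10w_a\xi_a$. For $u\notin U$, the sum $\sum_av_a(u)\mathbf 1\{u\in s_a\}$ has absolute value at most 1. It vanishes unless $u$ is moved, and it takes a fixed value whenever $u$ is not displaced. So it is a constant plus $O(w_u\xi_u)$.

*Copies of broken clusters.* Changing one vertex of $s$ changes $g_X(s)$ by at most 2. So the term of $s_a$ is within $4d_a$ of the constant $g_X(a)-|a|$. If $a$ is absent there is no term, and the constant has absolute value at most $|a|\le10d_a$. Both errors are $O(w_a\xi_a)$.

*Clusters that are not copies.* For $X^*$, these contribute exactly $\sum_s\beta(s)+\Phi_{\Pi(X^*)}(Y)$, because unstable clusters lie inside $U$. For $X$, we reach $\sum_s\beta(s)+\Phi_{\Pi(X)}(Y)$ by two replacements.

First replace $\max_{a\text{ kept}}h(s,c_a)_+$ by $\beta(s)$. A stable $a$ that is not absent causes no error, since $s_a$ holds the majority of $a$, and also of $c_a$ if $a$ is kept. An absent $a$ affects at most two clusters $s$, each by at most $w_a\le10w_a\xi_a$.

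Second, replace $2|s\cap c|$ by $2|s\cap c\cap U|$ for loose $c$. Every vertex of such an $s$ is displaced, so the total error is at most $2\sum_uw_u\xi_u$. This proves (7).

*Averaging.* Take the sample average of (7) and subtract its expectation. The left side becomes
$$\mathrm{cost}(X)-\mathrm{OPT}-\widehat{\mathrm{cost}}(X)+\widehat{\mathrm{cost}}(X^*),$$
and the constant cancels. Take $m\ge\eta^{-4}$, and large enough for Proposition 4 with accuracy $\eta^2$. We bound the other terms uniformly in $X$.

- For each $u$, at most two of the numbers $v_a(u)$ are nonzero. The events $u\in s_a$ are disjoint, so the variances of their empirical frequencies sum to at most $1/m$. The linear term is thus bounded by a variable with mean $O(|U|/\sqrt m)$.
- The term $\Phi_{\Pi(X)}$ is bounded by a variable with mean at most $\eta^2|U|$, by Proposition 4.
- The term $\Phi_{\Pi(X^*)}$ has mean absolute deviation at most $|U|/\sqrt m$.
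- For the error term,
$$\sum_jw_j(\bar\xi_j+\hat\xi_j)\le3\eta\cdot41\rho+\sum_jn_j(\hat\xi_j-2\eta)_+.$$
We have $(\hat\xi_j-2\eta)_+\le(\hat\xi_j-\bar\xi_j)^2/(4\eta)$ and $\mathrm{Var}\,\hat\xi_j\le\bar\xi_j/m$. By (6), the last sum has mean $O(\mathrm{OPT}/(\eta m))$.

Since $|U|\le20\,\mathrm{OPT}/\eta$, all these means are $O(\eta\,\mathrm{OPT})$. This proves (5). ∎

### 3.5 General Black Boxes

The one-sample guarantee of [12] holds for every distribution on clusterings. Theorem 1 does not.

**Theorem 5.** *For every $\epsilon\in(0,1/4)$ there are infinitely many $n$ with the following property. Every algorithm that takes at most $\log_2n-O(\log(1/\epsilon))$ samples has expected cost at least $(5/4-\epsilon)\mathrm{OPT}$ on some distribution on clusterings of $n$ points.*

**Proof.** Take one $L\times L$ grid of points for each $v\in\mathbb F_2^d$, so $n=2^dL^2$. Let $\ell(v,0,i)$ and $\ell(v,1,i)$ be the $i$th row and column of grid $v$, and call these *lines*. For $a\ne0$ and $b\in\{0,1\}$, let $Y(a,b)$ have the clusters $\ell(v,b,i)\cup\ell(v+a,b,i)$.

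For $\theta\in\mathbb F_2^d\setminus\{0\}$, the distribution $\mathcal P_\theta$ picks $b$ uniformly, and $a$ uniformly subject to $\langle\theta,a\rangle=1$. Consider the clustering into the lines $\ell(v,\langle\theta,v\rangle,i)$. One of its lines makes up half of each sampled cluster, so $\mathrm{OPT}\le n/2$.

Choose $\theta$ uniformly. Consider the vectors $a_1,\dots,a_{m+1}$ behind the $m$ samples and one test sample. Each linearly independent tuple has probability at least $2^{-d(m+1)}$. So their law is within total variation distance $2^{m+1-d}$ of uniform. Up to this error, we may regard the output $X$ as fixed and the test vector $a$ as uniform.

For a line $\ell$, let $w(\ell)=g_X(\ell)/L\in[0,1]$. A cluster $c$ has its majority in at most one row and at most one column. If it has both, then $h(\text{row},c)+h(\text{column},c)\le2$, since the two lines share at most one point. So the values $g_X(\ell)$ in one grid sum to at most $L^2+L$. The average of $w$ is therefore at most $\frac12+\frac1{2L}$.

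Let $s=\ell\cup\ell'$ be a test cluster. Only clusters of size less than $4L$ can benefit $s$, and those meeting $\ell$ meet at most $4L^2$ grids. Except with probability $O(L^22^{-d})$ over $a$, none of them also meets $\ell'$. In that case
$$g_X(s)/L\le\max(w(\ell),w(\ell'))\le1-(1-w(\ell))(1-w(\ell')).$$
For uniform $v$ and $a$, the lines $\ell$ and $\ell'$ are independent and identically distributed given $b$ and $i$. By concavity of $1-(1-w)^2$, the mean of the right side is at most $\frac34+\frac1{2L}$.

There are $n/(2L)$ test clusters. The expected cost, averaged over $\theta$, is thus at least
$$n\Big(\frac58-\frac1{4L}-O(L^22^{-d})-2^{m+1-d}\Big).$$
Take $L=\lceil2/\epsilon\rceil$, $d$ large, and $m\le d-O(\log(1/\epsilon))$. ∎

## 4 Trust Inference Application

The experiments in [12] convert trust ratings into edge probabilities using a global parameter $t$. For intermediate $t$, two samples are often far apart. Theorem 1 applies at every $t$, with the same number of samples.

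The single pass of [12] can also be kept. While reading the edges once, maintain $m$ union–find structures, each with its own coin flips. This reduces a trust network with any number of edges to $O_\epsilon(n)$ words. Any $\alpha$-approximation for the median of the $m$ stored clusterings is then an expected $(1+\epsilon)\alpha$-approximation for the network.

We do not give a polynomial-time algorithm for this last step. The next result shows that ratios arbitrarily close to 1 should not be expected in polynomial time.

**Theorem 6.** *There is a constant $\epsilon_0>0$ for which it is NP-hard, given a network with rational edge probabilities, to find a clustering of cost at most $(1+\epsilon_0)\mathrm{OPT}$.*

**Proof.** We reduce from maximum cut in cubic graphs, which is NP-hard to approximate within some constant factor greater than 1 [3]. Let $H$ be cubic with $N$ vertices, and give its edges a small constant probability $p$. Add a path $A$ on $10N$ vertices whose edges have probability 1. Join each vertex of $H$ to one end of $A$ with probability $\tau=\frac23-\frac{13}{18}p$. Let $s_0$ be the sampled cluster containing $A$.

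The one-cluster solution costs at most $2N$. Any clustering of cost at most $4N$ has a cluster $c_0$ containing at least $6N$ vertices of $A$. This cluster is always a best match for $s_0$, and it benefits no other sampled cluster. Moving the rest of $A$ into $c_0$ does not increase the cost.

Now split any other cluster $c$ with $|c|\ge2$ into singletons. This loses at most $3p|c|$ in expected benefit, since only vertices with an open edge of $H$ could contribute. It gains at least $(1-\tau)(1-p)^3|c|$ from isolated vertices. So for small $p$ we may assume that the clustering consists of $c_0$ and the singletons of a set $S\subseteq V(H)$.

Let $e(S)$ count the edges inside $S$. A given vertex lies in an open subtree of $H$ with two edges with probability $O(p^2)$. Hence
$$\pi_u:=\Pr[u\notin s_0]=(1-\tau)(1-3p\tau)+O(p^2)=\tfrac13+\tfrac p{18}+O(p^2).$$
For the same reason, the expected number of clusters other than $s_0$ that meet $S$ is
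$$\sum_{u\in S}\pi_u-p(1-\tau)^2e(S)+O(p^2N).$$
Each of these clusters has benefit 1. So the cost is
$$2\sum_u\pi_u+\sum_{u\in S}(1-3\pi_u)+\frac p9e(S)+O(p^2N)=2\sum_u\pi_u-\frac p{18}\big(3|S|-2e(S)\big)+O(p^2N).$$
The quantity $3|S|-2e(S)$ is the size of the cut defined by $S$. With $\epsilon_0=p^2$, we obtain a cut within $O(pN)$ of the maximum, which is at least $3N/4$. For small enough $p$ this is NP-hard. ∎

## 5 Conclusion

Under the symmetric-difference distance, a constant number of samples determines a near-optimal clustering of any network with independent edges. For a general black box, no constant number of samples beats the factor $5/4$. What separates the two is an entropy inequality that holds on every graph and at every choice of edge probabilities.

Several questions remain open. Our bound on $m(\epsilon)$ is far too large for practice, and we do not know whether a polynomial in $1/\epsilon$ suffices. Our proof uses the fact that the distance is a sum over sampled clusters, so it does not cover the misclassification distance $M$. Finally, Theorem 6 leaves open the best ratio achievable in polynomial time.
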